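# Sharp rates and strict saddles in the nonsmooth landscape of blind deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deconvolution asks for a pair of vectors in $\mathbb R^{d_1}\times\mathbb R^{d_2}$ given $m$ bilinear measurements. For Gaussian measurements and the $\ell_1$ loss, Díaz located the stationary points in a bounded set up to an error of roughly $(d/m)^{1/8}$, where $d=d_1+d_2$. We find the sharp form of this theorem. Once $m\gtrsim d$, every stationary point in the whole space is either a solution, or has correlation $O(\sqrt{d/m})$ with the signal and a product of size $O(\sqrt{d/m}/\log(m/d))$. We compute the leading constants in both bounds. We also show that, when $m$ is large enough in terms of $d$, every spurious stationary point is an active strict saddle with high probability. Thus the spurious local minimizers recently found in robust phase retrieval do not persist in its asymmetric analogue.

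## 1 Introduction

Low-rank recovery problems are usually solved by local search on a nonconvex loss. To explain why this works, one locates the stationary points of the loss and shows that the spurious ones are saddles. For smooth losses, both facts can often be transferred from the expected loss by concentration of gradients and Hessians. For nonsmooth losses the first transfer is delicate, and the second can fail [5].

We study both questions for real *blind deconvolution*. The task is to recover nonzero vectors $(\bar w,\bar x)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ from
$$y_i=\langle a_i,\bar w\rangle\langle b_i,\bar x\rangle,\qquad i=1,\dots,m,$$
where the $a_i$ and $b_i$ are independent standard Gaussian vectors. Charisopoulos et al. [2] proposed minimizing the *sample objective*
$$f_S(w,x)=\frac1m\sum_{i=1}^m\big|\langle a_i,w\rangle\langle b_i,x\rangle-y_i\big| .$$
Its expectation $f_P$ is the *population objective*. A pair with $wx^\top=\bar w\bar x^\top$ is a *solution*, and any other stationary point is *spurious*. Throughout, $d_1\ge d_2\ge2$ and $d=d_1+d_2$.

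The main theorem of Díaz [1, Theorem 4.1] concerns stationary points with $\|(w,x)\|\le\nu\|(\bar w,\bar x)\|$. If $m\gtrsim d$, then with high probability each of them is near zero, near a solution, or nearly orthogonal to the signal. The error is of order $(\nu^2+1)\big(\frac dm\log\frac md\big)^{1/8}$.

### 1.1 Main contributions

**Population objective.** We expand the gradient of $f_P$ near its spurious stationary points. A product $wx^\top$ of small norm $t$, orthogonal to the signal, is pushed back to zero with a force close to $\frac2\pi t\log(1/t)$. The sample objective balances this force against the singular values of a single random matrix.

**Sample objective.** If $m\gtrsim d$, then with high probability every spurious stationary point, of any norm, satisfies
$$\frac{|\langle w,\bar w\rangle|}{\|w\|\|\bar w\|}+\frac{|\langle x,\bar x\rangle|}{\|x\|\|\bar x\|}\lesssim\sqrt{\frac dm}\qquad\text{and}\qquad\frac{\|wx^\top\|}{\|\bar w\bar x^\top\|}\lesssim\frac{\sqrt{d/m}}{\log(m/d)} .$$
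Here and below $0/0=0$. Neither rate can be improved in general. Indeed, as $d\to\infty$ and $m/d\to\infty$, the suprema over spurious stationary points satisfy, in probability,
$$\sup\frac{\|wx^\top\|}{\|\bar w\bar x^\top\|}=(\pi+o(1))\frac{\sqrt{d_1}+\sqrt{d_2}}{\sqrt m\,\log(m/d)},\qquad \sup\frac{|\langle w,\bar w\rangle|}{\|w\|\|\bar w\|}=\frac\pi2\sqrt{\frac{d_1-d_2}m}+o\Big(\sqrt{\frac dm}\Big).$$

**Local minimizers.** If $m\ge d^{Cd}$, then with probability at least $1-m^{-c/d}$ every spurious stationary point is an active strict saddle. In particular, for fixed dimensions the probability of a spurious local minimizer tends to zero.

### 1.2 Related work

The analysis in [1] follows that of Davis, Drusvyatskiy and Paquette [3] for phase retrieval, and rests on graphical convergence of subdifferentials. Ruan [4] later proved uniform convergence of subdifferentials at the rate $\sqrt{d/m}$, up to logarithms, for a class of losses containing $f_S$. He derived the consequences for the stationary points of phase retrieval and left those for blind deconvolution open. An error of that size is too large to give our bounds or their constants. We describe the subgradients near spurious points to accuracy about $(d/m)^{3/4}$.

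Wang, Díaz and Jiang [5] showed that robust phase retrieval, in any fixed dimension at least four, has spurious local minimizers with probability bounded away from zero as $m\to\infty$. They conjectured similar behavior for other nonsmooth low-rank formulations. Theorem 4.3 shows that blind deconvolution is not among them. For smooth losses with rank-one measurements, see McRae [6].

Several of our tools come from earlier work. Uniform concentration of sign-weighted sums appears in [4,7,8], and bounds localized by sign disagreement are used in one-bit sensing [9]. Our count of singular values adapts an argument of Erdős, Schlein and Yau [10]. The balancing penalty is standard [11]. Enumerating active sets is also the starting point of [5], where it yields lower bounds.

### 1.3 Outline

Section 2 fixes notation and lists the results we cite. Section 3 treats the population objective, and Section 4 states the main theorems. Section 5 discusses what remains open. The longer proofs are in the appendices.

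## 2 Preliminaries

The letters $c,C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ involve only absolute constants. Matrices carry the operator norm, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. We put $\ell(h)=\log(e+1/h)$.

After rescaling and rotating each variable, **we assume that $\bar w=e_1$ and $\bar x=e_1$**, and we set $\bar X=e_1e_1^\top$. We write a rank-one matrix as $X=tuv^\top$, with $t>0$ and unit vectors $u=(\alpha,u')$ and $v=(\beta,v')$, where $\alpha,\beta\in\mathbb R$. Likewise $a_i=(p_i,a_i')$ and $b_i=(q_i,b_i')$. The matrices $A$ and $B$ have rows $a_i$ and $b_i$. The residuals are $r_X(a,b)=a^\top(\bar X-X)b$ and $r_i(X)=r_X(a_i,b_i)$.

Almost surely all $y_i$ are nonzero, any $d_1$ of the $a_i$ are linearly independent, and so are any $d_2$ of the $b_i$. We assume this throughout.

**Variational analysis.** The function $f_S$ is weakly convex, so its Fréchet, limiting and Clarke subdifferentials agree. Define
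$$\mathcal Y(X)=\Big\{\frac1m\sum_{i=1}^m s_ia_ib_i^\top:\ s_i\in\partial|\cdot|\big(r_i(X)\big)\Big\}.$$
The chain rule [12, Theorem 10.6] gives $\partial f_S(w,x)=\{-(Yx,Y^\top w):Y\in\mathcal Y(wx^\top)\}$. Hence $(w,x)$ is stationary exactly when $Yx=0$ and $Y^\top w=0$ for some $Y\in\mathcal Y(wx^\top)$. The only element of $\mathcal Y(0)$ is
$$M=\frac1m\sum_{i=1}^m\operatorname{sign}(y_i)\,a_ib_i^\top .$$

A stationary point $z$ of $f$ is an *active strict saddle* [13] if it lies on a $C^2$ manifold $\mathcal M$ with the following properties. Near $z$, the restriction $f|_{\mathcal M}$ is $C^2$ and the subgradients at points outside $\mathcal M$ are bounded away from zero. Moreover, the Hessian of $f|_{\mathcal M}$ at $z$ has a negative eigenvalue.

We use Chang's mountain pass theorem [14]. Let $f:\mathbb R^N\to\mathbb R$ be locally Lipschitz and coercive. Suppose that $\|z_1-z_0\|>1$ and $\min_{\|z-z_0\|=1}f(z)>\max\{f(z_0),f(z_1)\}$. Then the infimum, over paths from $z_0$ to $z_1$, of the maximum of $f$ on the path is the value of $f$ at a Clarke stationary point.

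**Probability.** We use three standard facts.

- **(P1)** If $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+\tau$ of $\sqrt N$ with probability at least $1-2e^{-\tau^2/2}$ [15].
- **(P2)** Suppose a class of sets cuts out at most $S$ subsets of any $2m$ points, and let $P_m$ be the empirical measure of $m$ samples from $P$. With probability at least $1-8Se^{-m\eta/4}$, every set $E$ in the class satisfies $|P_mE-PE|\le\sqrt{\eta\max\{PE,P_mE\}}$ [16, Theorem 5.1]. This implies $|P_mE-PE|\le\sqrt{\eta PE}+\eta$.
- **(P3)** Any $N\ge k$ quadratic polynomials on $\mathbb R^k$ realize at most $(CN/k)^k$ sign vectors in $\{-1,0,1\}^N$ (Warren's bound; see [17]).

We also need two elementary estimates. For unit vectors $\xi,\zeta$, the variable $Z=\langle a,\xi\rangle\langle b,\zeta\rangle$ satisfies
$$\mathbb P(|Z|>\tau)\le e^{-\tau},\tag{1}$$
because $|Z|\le(\langle a,\xi\rangle^2+\langle b,\zeta\rangle^2)/2$. Next, let $p,q$ be independent standard normals. For $\lambda\ge\frac12$, real $c_1,c_2,c_3$, and $\|H\|\ge\frac12$,
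$$\mathbb P\big(|\lambda pq+c_1p+c_2q+c_3|\le h\big)\lesssim h\ell(h),\qquad \mathbb P\big(|a^\top Hb|\le h\big)\lesssim h\ell(h).\tag{2}$$
Indeed, conditioning on $q$ bounds the first probability by $\mathbb E\min\{1,h/|\lambda q+c_1|\}$, and $\lambda q+c_1$ has density at most one. The second bound follows from the first by a singular value decomposition.

## 3 Population objective

The population counterpart of $\mathcal Y(X)$ is $\bar Y(X)=\mathbb E[\operatorname{sign}(r_X)\,ab^\top]$. It is described by two functions of $k\in[0,1]$:
$$\phi(k)=\frac2\pi\int_0^{\pi/2}\frac{\cos^2\theta\,d\theta}{\sqrt{\cos^2\theta+k^2\sin^2\theta}},\qquad \psi(k)=\frac2\pi\int_0^{\pi/2}\frac{k\sin^2\theta\,d\theta}{\sqrt{\cos^2\theta+k^2\sin^2\theta}}.$$
Formula (3) below restates the gradient computation in [1, Section 3]. Lemmas 3.1 and 3.3 are proved in Appendix A.

**Lemma 3.1.** *Let $\bar X-X=\sigma_1U_1V_1^\top+\sigma_2U_2V_2^\top\neq0$ be a singular value decomposition, and let $k=\sigma_2/\sigma_1$. Then*
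$$\bar Y(X)=\phi(k)U_1V_1^\top+\psi(k)U_2V_2^\top.\tag{3}$$
*For $0<k\le1$ we have $\phi(k)\ge\frac12$, $\psi(k)\ge\frac k2$, $\psi'(k)\ge\frac18$, $0\le\frac2\pi-\phi(k)\le k\psi(k)$, and*
$$\psi(k)=\tfrac2\pi k\big(\log(1/k)+O(1)\big).\tag{4}$$

The next result locates approximately stationary points. It is scale invariant, which is why we need no bound on $\|(w,x)\|$.

**Proposition 3.2.** *Let $X=tuv^\top\ne\bar X$. If $\|\bar Y(X)v\|$ and $\|\bar Y(X)^\top u\|$ are at most $\eta\le\frac18$, then $t,|\alpha|,|\beta|\le6\eta$.*

*Proof.* Put $R=\bar X-X$. Since $\phi\ge\frac12$ and $\psi(k)\ge\frac k2$, formula (3) gives $\|Rv\|,\|R^\top u\|\le2\eta\|R\|$. Let $\Pi_u=I-uu^\top$ and $\Pi_v=I-vv^\top$. In the decomposition
$$R=Rvv^\top+uu^\top R\,\Pi_v+\Pi_u\bar X\Pi_v,$$
the last term has norm $\|u'\|\|v'\|$. Therefore $0<\|R\|\le2\|u'\|\|v'\|$. Now $|\beta|\|u'\|=\|\Pi_uRv\|\le4\eta\|u'\|$, so $|\beta|\le4\eta$. In the same way $|\alpha|\le4\eta$. Finally, $|\alpha\beta-t|=|u^\top Rv|\le4\eta$, which gives $t\le6\eta$. ∎

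Write $\operatorname{dis}(X,\tilde X)=\mathbb P(\operatorname{sign}r_X\ne\operatorname{sign}r_{\tilde X})$.

**Lemma 3.3.** *Let $X,\tilde X$ have rank at most one and norm at most $\frac12$.*

1. **Continuity.** *If $\|X-\tilde X\|\le h$, then $\operatorname{dis}(X,\tilde X)\lesssim h\ell(h)^2$ and $\|\bar Y(X)-\bar Y(\tilde X)\|\lesssim h\ell(h)^3$.*
2. **Expansion.** *If $X=tuv^\top$ and $t(t+|\alpha|+|\beta|)\le h$, then*
$$\bar Y(X)=\tfrac2\pi\bar X-\psi(t)uv^\top+O\big(h\ell(h)^3\big).$$

## 4 Sample objective

Set
$$\delta=\sqrt{d/m},\qquad L=\log(m/d),\qquad \varepsilon=\delta^{3/2}L^4 .$$
Our first theorem locates all spurious stationary points and identifies them as approximate singular pairs of $M$. It is proved in Appendix B.

**Theorem 4.1.** *If $m\ge Cd$, then with probability at least $1-Ce^{-d}$ every spurious stationary point $(w,x)$ of $f_S$ satisfies all of the following.*

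1. **Near orthogonality.** $|\langle w,\bar w\rangle|\lesssim\delta\|w\|$ *and* $|\langle x,\bar x\rangle|\lesssim\delta\|x\|$.
2. **Small product.** $\|wx^\top\|\lesssim\delta/L$.
3. **Approximate singular pair.** *With $u=w/\|w\|$, $v=x/\|x\|$ and $\lambda=\psi(\|wx^\top\|)$,*
$$\|Mv-\lambda u\|+\|M^\top u-\lambda v\|\lesssim\varepsilon.\tag{5}$$

Let $T$, $\Theta_w$ and $\Theta_x$ be the suprema of $\|wx^\top\|$, $|\langle w,\bar w\rangle|/\|w\|$ and $|\langle x,\bar x\rangle|/\|x\|$ over the spurious stationary points. The next theorem, proved in Appendix C, estimates them from both sides.

**Theorem 4.2.** *Let $m\ge Cd$.*

1. **Largest product.** *With probability at least $1-Ce^{-d}$, we have $|\psi(T)-\sigma_2(M)|\lesssim\varepsilon$. Consequently $T\asymp\delta/L$ with probability at least $1-Ce^{-cd}$. If $d\to\infty$ and $m/d\to\infty$, then*
$$\frac{\sqrt m\,\log(m/d)}{\sqrt{d_1}+\sqrt{d_2}}\;T\to\pi\quad\text{in probability.}$$
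2. **Largest correlation.** *For $\log d\le\rho\le d$, with probability at least $1-Ce^{-\rho}$,*
$$\Big|\Theta_w-\frac\pi2\sqrt{\frac{d_1-d_2}m}\Big|+\Theta_x\lesssim\delta^{5/4}L^2+\sqrt{\frac\rho m}.$$

This also determines how fast the spurious stationary points approach those of $f_P$, which form the set $\mathcal Z=(\bar w^\perp\times\{0\})\cup(\{0\}\times\bar x^\perp)$ [1]. A spurious stationary point of $f_S$ of norm at most $\nu$ lies at distance $\min\{\|w\|,\|x\|\}+O(\nu\delta)$ from $\mathcal Z$. Stationarity depends only on $wx^\top$ when this product is nonzero, so for $\nu\ge1$ the largest such distance is $\sqrt T+O(\nu\delta)$. The leading term has order $(d/m)^{1/4}/\sqrt{\log(m/d)}$.

The last theorem, proved in Appendix D, describes the second-order landscape.

**Theorem 4.3.** *If $m\ge d^{Cd}$, then with probability at least $1-m^{-c/d}$ every spurious stationary point of $f_S$ is an active strict saddle. In particular, every local minimizer is a solution.*

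The contrast with phase retrieval comes from the small product. Moving the unit vectors $u,v$ toward the signal changes $wx^\top$ very slowly. As a result, the kinks of $f_S$ rarely block this direction of descent.

## 5 Conclusions

We found the optimal rates at which the spurious stationary points of $f_S$ concentrate, and we showed that they are all saddles for large samples. Two questions remain. When $d_1=d_2$, Theorem 4.2 shows that the correlations are $o(\sqrt{d/m})$ as $d$ and $m/d$ grow, but it does not give their exact order. Also, Theorem 4.3 needs far more measurements than the other two theorems. We do not know whether spurious local minimizers exist when $m$ is polynomial in $d$.

## A Proofs of Lemmas 3.1 and 3.3

*Proof of Lemma 3.1.* By rotation invariance we may take $\bar X-X$ diagonal. In this proof only, $a_j$ and $b_j$ denote coordinates of $a$ and $b$. Sign symmetries show that all entries of $\bar Y(X)$ vanish except the first two diagonal ones. Conditioning on $a$, the $j$th of these equals
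$$\sqrt{2/\pi}\;\mathbb E\big[\sigma_ja_j^2\,(\sigma_1^2a_1^2+\sigma_2^2a_2^2)^{-1/2}\big].$$
Polar coordinates give (3). Differentiation gives
$$\psi'(k)=\frac2\pi\int_0^{\pi/2}\frac{\sin^2\theta\cos^2\theta\,d\theta}{(\cos^2\theta+k^2\sin^2\theta)^{3/2}},\qquad\phi'(k)=-k\psi'(k).$$
The three lower bounds hold because the denominators are at most one. Also $\frac2\pi-\phi(k)=\int_0^k\tau\psi'(\tau)\,d\tau$, which lies in $[0,k\psi(k)]$.

It suffices to prove (4) for $k\le\frac12$. The substitution $z=\cos\theta$ gives
$$\psi(k)=\frac{2k}\pi\int_0^1\frac{\sqrt{1-z^2}\,dz}{\sqrt{k^2+(1-k^2)z^2}} .$$
Replacing the numerator by one changes the integral by at most $\frac12$. The resulting integral is $(1-k^2)^{-1/2}\log\frac{1+\sqrt{1-k^2}}k=\log(1/k)+O(1)$. ∎

*Proof of Lemma 3.3.* If the two signs differ, then $|r_X|\le|a^\top(X-\tilde X)b|$. Since $X-\tilde X$ has rank at most two, (1) shows that the right side exceeds $2h\ell(h)$ with probability at most $2h$. By (2), $\mathbb P(|r_X|\le2h\ell(h))\lesssim h\ell(h)^2$. This bounds $\operatorname{dis}(X,\tilde X)$. With $Z$ as in (1),
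$$|\xi^\top(\bar Y(X)-\bar Y(\tilde X))\zeta|\le2\ell(h)\operatorname{dis}(X,\tilde X)+2\,\mathbb E(|Z|-\ell(h))_+\lesssim h\ell(h)^3 .$$

For the expansion, choose unit vectors $\hat u,\hat v\perp e_1$ with $\|u-\hat u\|\le2|\alpha|$ and $\|v-\hat v\|\le2|\beta|$. By continuity and (3),
$$\bar Y(X)=\bar Y(t\hat u\hat v^\top)+O(h\ell(h)^3)=\phi(t)\bar X-\psi(t)\hat u\hat v^\top+O(h\ell(h)^3).$$
Put $h_0=t(t+|\alpha|+|\beta|)\le\min\{3t,h\}$. Replacing $\phi(t)$ by $\frac2\pi$ and $\hat u\hat v^\top$ by $uv^\top$ costs at most
$$2\psi(t)(t+|\alpha|+|\beta|)\lesssim h_0\ell(t)\lesssim h_0\ell(h_0)\le h\ell(h).\qquad∎$$

## B Proof of Theorem 4.1

Appendix D needs a smaller failure probability than $e^{-d}$. In this appendix we therefore fix any $n\ge d$ with $m\ge Cn$, and we define $\delta,L,\varepsilon$ with $n$ in place of $d$. The constant $C$ is large enough that $\varepsilon/\delta$ is as small as we need. The theorem is the case $n=d$.

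**Proposition B.1.** *With probability at least $1-Ce^{-n}$, the following holds for all $X,\tilde X\neq\bar X$ of rank at most one, all $Y\in\mathcal Y(X)$ and all $\tilde Y\in\mathcal Y(\tilde X)$:*
$$\|Y-\bar Y(X)\|\lesssim\delta L^2,\tag{6}$$
$$\big\|Y-\tilde Y-\big(\bar Y(X)-\bar Y(\tilde X)\big)\big\|\lesssim L^2\Big(\delta\sqrt{\operatorname{dis}(X,\tilde X)}+\delta^2\Big).\tag{7}$$

*Proof.* Let $P$ be the law of $(a,b)$, and let $Z$ be as in (1). Consider the sets $F\cap\{Z>\tau\}$, where
$$F=\{\operatorname{sign}r_X\in S_1,\ \operatorname{sign}r_{\tilde X}\in S_2\},\qquad S_1,S_2\subseteq\{-1,0,1\}.$$
Whether a given point belongs to such a set is decided by the signs of three quadratic polynomials in $3d+1$ parameters. By (P3), the logarithm of the number $S$ in (P2) is $O(d\log(m/d))=O(nL)$. So with probability at least $1-e^{-n}$, all these sets $E$ satisfy
$$|P_mE-PE|\lesssim\delta\sqrt{L\,PE}+\delta^2L.\tag{8}$$

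We next control large values of $Z$. By (1), both $P(Z>L)$ and $P(Z-L)_+$ are at most $\delta^2$. By (8), for every $\xi,\zeta$ at most $k=\lceil CnL\rceil$ samples have $Z>L$. By (P1) and a union bound, with probability at least $1-Ce^{-n}$ every $k$-row submatrix of $A$ or $B$ has squared norm $O(kL)$. Cauchy–Schwarz then gives $P_m(Z-L)_+\lesssim kL/m\lesssim\delta^2L^2$.

Integrating (8) over $0\le\tau\le L$ and adding these tails yields
$$|(P_m-P)(1_FZ_+)|\lesssim L^2\big(\delta\sqrt{PF}+\delta^2\big).\tag{9}$$
Replacing $\xi$ by $-\xi$ gives the same bound for $Z_-$.

The set $F=\{r_X=0\}$ is $P$-null. So (9) shows that the samples with zero residual contribute $O(\delta^2L^2)$ to $Y$, whatever their multipliers $s_i$ are. The same holds for $\tilde Y$. Finally, $\operatorname{sign}r_X$ is a difference of two indicators $1_F$. Likewise, $\operatorname{sign}r_X-\operatorname{sign}r_{\tilde X}$ is a bounded combination of six indicators $1_F$ with $PF\le\operatorname{dis}(X,\tilde X)$. Applying (9) and maximizing over $\xi,\zeta$ proves both bounds. ∎

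**Lemma B.2.** *There are independent $g_w\in\mathbb R^{d_1-1}$, $g_x\in\mathbb R^{d_2-1}$ and $G\in\mathbb R^{(d_1-1)\times(d_2-1)}$ with i.i.d. $N(0,1/m)$ entries such that, with probability at least $1-Ce^{-n}$,*
$$M=\begin{pmatrix}\mu&g_x^\top\\ g_w&G\end{pmatrix}+O(\delta^2),\qquad \big|\mu-\tfrac2\pi\big|+\|g_w\|+\|g_x\|+\|G\|\lesssim\delta.\tag{10}$$
*On this event, $M=\frac2\pi\bar X+O(\delta)$ and $\sigma_{j+1}(M)=\sigma_j(G)+O(\delta^2)$ for $1\le j<d_2$.*

*Proof.* Multiply row $i$ of $A$ by $\operatorname{sign}p_i$ and row $i$ of $B$ by $\operatorname{sign}q_i$. This produces $\hat A=[\,|p|\ \ A_0]$ and $\hat B=[\,|q|\ \ B_0]$, where $A_0,B_0,p,q$ are independent and standard Gaussian. We have $M=\hat A^\top\hat B/m$.

Let $\Sigma=(B^\top B/m)^{1/2}$. Since $\hat B^\top\hat B=B^\top B$, the matrix $Q=\hat B\Sigma^{-1}/\sqrt m$ has orthonormal columns. Define
$$[g_w\ \ G]=\frac{A_0^\top Q}{\sqrt m},\qquad g_x=\frac{B_0^\top|p|}{\sqrt m\,\|p\|},\qquad\mu=\frac1m\sum_i|p_iq_i| .$$
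Then $[g_w\ G]$ is independent of $(p,q,B_0)$, and the distributions are as stated. The first row of $M$ is $(\mu,\ \|p\|g_x^\top/\sqrt m)$, and the remaining rows are $[g_w\ G]\Sigma$. Now (10) follows from Bernstein's inequality for $\mu$ and from (P1), which also gives $\Sigma=I+O(\delta)$ and $\|p\|/\sqrt m=1+O(\delta)$.

The block matrix in (10) factors as
$$\begin{pmatrix}1&0\\ g_w/\mu&I\end{pmatrix}\begin{pmatrix}\mu&0\\0&G-g_wg_x^\top/\mu\end{pmatrix}\begin{pmatrix}1&g_x^\top/\mu\\0&I\end{pmatrix}.$$
The outer factors change each singular value by a factor $1+O(\delta)$. Weyl's inequality gives the last assertion. ∎

**Lemma B.3.** *Assume (6) and (7). Let $X=tuv^\top\ne\bar X$ and $Y\in\mathcal Y(X)$.*

1. *If $t\lesssim\delta L^2$, then $Y-M=\bar Y(X)-\bar Y(0)+O(\varepsilon)$. If also $t(|\alpha|+|\beta|)\lesssim\delta^{3/2}L$, then*
$$Y=M-\psi(t)uv^\top+O(\varepsilon).\tag{11}$$
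2. *If $\|Yv\|,\|Y^\top u\|\le\delta^{3/2}$, then $t,|\alpha|,|\beta|\lesssim\delta L^2$. Moreover, (11) holds, and so does (5) with $\lambda=\psi(t)$.*

*Proof.* In part 1, Lemma 3.3 gives $\operatorname{dis}(X,0)\lesssim\delta L^4$. Apply (7) with $\tilde X=0$. For (11), use $\bar Y(0)=\frac2\pi\bar X$ and the expansion of Lemma 3.3 with $h\asymp\delta^{3/2}L$.

In part 2, the bounds on $t,\alpha,\beta$ follow from (6) and Proposition 3.2. They imply the hypotheses of part 1. Multiplying (11) by $v$, and its transpose by $u$, gives (5). ∎

*Proof of Theorem 4.1.* We work on the events of Proposition B.1 and Lemma B.2.

**Case 1.** Suppose $wx^\top=0$. Stationarity means $Mx=0$ and $M^\top w=0$, so (5) holds with $\lambda=0$. Item 2 is trivial.

**Case 2.** Suppose $wx^\top=tuv^\top\neq0$. Lemma B.3 gives (5) and $t,|\alpha|,|\beta|\lesssim\delta L^2$. Hence
$$\lambda=u^\top Mv+O(\varepsilon)=\tfrac2\pi\alpha\beta+O(\delta)=O(\delta).$$
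Since $\log(1/t)\gtrsim L$, estimate (4) gives $t\lesssim\delta/L$.

In both cases (5) yields $\|Mv\|+\|M^\top u\|\lesssim\delta$. As $M=\frac2\pi\bar X+O(\delta)$, item 1 follows. ∎

## C Proof of Theorem 4.2

We take $n=d$ and work on the events of Appendix B.

### C.1 The largest product

Insert (10) into (5) and use $\lambda,|\alpha|,|\beta|\lesssim\delta$. This shows that every spurious stationary point satisfies
$$\|Gv'-\lambda u'\|+\|G^\top u'-\lambda v'\|+\big|\tfrac2\pi\alpha+\langle g_w,u'\rangle\big|+\big|\tfrac2\pi\beta+\langle g_x,v'\rangle\big|\lesssim\varepsilon.\tag{12}$$
Put $\sigma=\sigma_2(M)=\|G\|+O(\delta^2)$. If $\lambda>0$, then $\|u'\|=1-O(\delta^2)$, so (12) gives $\lambda\le\sigma+C\varepsilon$. Thus $\psi(T)\le\sigma+C\varepsilon$.

For the reverse bound we may assume $\sigma>0$. Define $t_*$ by $\psi(t_*)=\sigma$, so that $t_*\lesssim\delta/L$. Put
$$D(t)=\int_0^t\big(\psi(t)-\psi(\tau)\big)\,d\tau=\int_0^t\tau\psi'(\tau)\,d\tau .$$
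For unit $u,v$, the map $t\mapsto f_S(\sqrt t\,u,\sqrt t\,v)$ is piecewise linear, and
$$f_S(\sqrt t\,u,\sqrt t\,v)=f_S(0)-\int_0^tu^\top Y_\tau v\,d\tau,\qquad Y_\tau\in\mathcal Y(\tau uv^\top).\tag{13}$$

**Claim 1.** *There is a closed curve $\Gamma=-\Gamma$ on which $\|w\|=\|x\|$ and $f_S<f_*:=f_S(0)-D(t_*)+Ct_*\varepsilon$.*

*Proof.* Let $(U_1,V_1)$ and $(U_2,V_2)$ be the top two singular pairs of $M$. Let $\Gamma$ consist of the points $\sqrt{t_*}(u,v)$ with
$$(u,v)=\cos\theta\,(U_1,V_1)+\sin\theta\,(U_2,V_2).$$
Since $\sigma_1(M)-\sigma\ge\frac12$, we have $u^\top Mv\ge\sigma+\frac12\cos^2\theta$. By (13), it suffices to show that $u^\top Y_\tau v\ge\sigma-\psi(\tau)-O(\varepsilon)$ for $0<\tau\le t_*$.

Suppose that $|\cos\theta|\le\sqrt\delta L^2$. The first coordinates of $U_2$ and $V_2$ are $O(\delta)$, because $M=\frac2\pi\bar X+O(\delta)$ and $\sigma\lesssim\delta$. Hence $\tau(|\alpha|+|\beta|)\lesssim\delta^{3/2}L$, and (11) gives the inequality.

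Otherwise, Lemmas B.3 and 3.3 give $\|Y_\tau-M\|\le C\delta L^2\le\frac12\delta L^4\le\frac12\cos^2\theta$. Then $u^\top Y_\tau v\ge\sigma$. ∎

**Claim 2.** *Some spurious stationary point satisfies $f_S<f_*$.*

*Proof.* Let $b=\|w\|^2-\|x\|^2$ and $\tilde f=f_S+b^2$. This function is even. It is also coercive, since $\sum_i|\langle a_i,u\rangle\langle b_i,v\rangle|$ has a positive minimum over unit $u,v$.

At a stationary point of $\tilde f$ we have $Yx=4bw$ and $Y^\top w=-4bx$ for some $Y\in\mathcal Y(wx^\top)$. Computing $w^\top Yx$ in two ways gives $b=0$. So the point is stationary for $f_S$ and has $\|w\|=\|x\|$.

Suppose the claim fails. Then the only stationary points of $\tilde f$ in the open set $\{\tilde f<f_*\}$ are $\pm\bar z$, where $\bar z=(e_1,e_1)$. In particular, these are the only zeros of $\tilde f$.

Let $\Omega$ be the component of this set that contains $\Gamma$. It is bounded, open and symmetric, and $\tilde f=f_*$ on its boundary. So $\tilde f$ attains its minimum over $\overline\Omega$ at a stationary point inside $\Omega$. By symmetry, $\Omega$ contains both $\bar z$ and $-\bar z$, and hence a path between them. The mountain pass theorem now gives a stationary value in $(0,f_*)$, a contradiction. ∎

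Take the point from Claim 2 and let $t=\|wx^\top\|$. If $t\ge t_*$ we are done, so assume $t<t_*$. When $t>0$, relations (5) and (11) give $u^\top Y_\tau v=\psi(t)-\psi(\tau)+O(\varepsilon)$ for $0<\tau\le t$. Hence $f_S(w,x)=f_S(0)-D(t)+O(t\varepsilon)$, which also holds when $t=0$. With $t_1=\max\{t,t_*/2\}$, we obtain
$$\tfrac12t_*\big(\sigma-\psi(t_1)\big)\le D(t_*)-D(t_1)\le D(t_*)-D(t)\lesssim t_*\varepsilon .$$
By (4), $\psi(t_*/2)\le\frac23\sigma$. So either $t_1=t$ or $\sigma\lesssim\varepsilon$. In both cases $\psi(T)\ge\psi(t)\ge\sigma-C\varepsilon$.

It remains to derive the two consequences. The first column of $G$ has norm at least $c\delta$ with probability at least $1-Ce^{-cd}$. On this event $\psi(T)\asymp\delta$, and (4) gives $\log(1/T)=L/2+O(\log L)$. Therefore
$$T=\frac{\pi\|G\|}{L}\Big(1+O\Big(\frac\varepsilon\delta+\frac{\log L}L\Big)\Big).$$
Finally, $\sqrt m\|G\|/(\sqrt{d_1}+\sqrt{d_2})\to1$ in probability as $d\to\infty$. Along subsequences where $d_2/d_1$ has a positive limit, this is Geman's theorem [18]. When $d_2/d_1\to0$, it follows from (P1). This proves part 1.

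### C.2 The largest correlation

We need two facts about singular values. Let $H=\sum_{j\le N_2}\sigma_jU_jV_j^\top$ be a singular value decomposition of an $N_1\times N_2$ matrix with $N_1\ge N_2$. For $\lambda\ge0$ and any vectors $u,v$,
$$\sum_j(\sigma_j-\lambda)^2\big(\langle U_j,u\rangle^2+\langle V_j,v\rangle^2\big)\le\|Hv-\lambda u\|^2+\|H^\top u-\lambda v\|^2.\tag{14}$$
This follows from the identity $(\sigma y-\lambda z)^2+(\sigma z-\lambda y)^2=(\sigma-\lambda)^2(y^2+z^2)+2\sigma\lambda(y-z)^2$.

**Lemma C.1.** *Let $W$ be an $N_1\times N_2$ standard Gaussian matrix with $N_1\ge N_2$, and let $\omega>0$.*

1. *For an integer $K\ge C(1+\omega\sqrt{N_2})$, a fixed interval $I=[\lambda-\omega,\lambda+\omega]$ contains $K$ or more singular values with probability at most $e^{-K}$.*
2. *The numbers $0,\sigma_{N_2}(W),\dots,\sigma_1(W)$ are pairwise more than $\omega$ apart with probability at least $1-CN_2^{5/2}\omega$.*

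*Proof.* Let $N_I$ count the singular values in $I$. Let $W_j$ be column $j$, and let $W^{(j)}$ be $W$ without that column. Let $P_j$ project onto the left singular vectors of $W^{(j)}$ whose singular values lie in $I$. By interlacing, $\operatorname{rank}P_j\ge N_I-1$.

Put $\mathcal H=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$ and $z=\lambda+\mathrm i\omega$, and define $\mathcal H^{(j)}$ from $W^{(j)}$ in the same way. Let $R_j$ be the diagonal entry of $(\mathcal H-z)^{-1}$ that belongs to column $j$. Each singular pair $(U,V)$ gives an eigenvector $(U,V)/\sqrt2$, so $\sum_j\operatorname{Im}R_j\ge N_I/(4\omega)$. By Schur's formula,
$$-1/R_j=z+(W_j,0)^\top(\mathcal H^{(j)}-z)^{-1}(W_j,0).$$
The right side has imaginary part at least $\|P_jW_j\|^2/(4\omega)$. Hence
$$N_I\le16\omega^2\sum_j\|P_jW_j\|^{-2}.\tag{15}$$

For fixed $I$, the variable $1\{\operatorname{rank}P_j\ge K-1\}\|P_jW_j\|^{-2}$ is stochastically dominated by $1/\chi^2_{K-1}$. For $q=\lfloor(K-1)/4\rfloor\ge K/8$, its $L^q$ norm is therefore at most $2/(K-1)$. The inequalities of Minkowski and Markov give $\mathbb P(N_I\ge K)\le(64\omega^2N_2/K^2)^q\le e^{-K}$.

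Now suppose two singular values are within $\omega$ of each other, and apply (15) with $\lambda$ equal to one of them. For some $j$, a left singular vector $U$ of $W^{(j)}$ then satisfies $|\langle U,W_j\rangle|\le3\omega\sqrt{N_2}$. A union bound over $j$ and $U$ bounds the probability of this by $3N_2^{5/2}\omega$. If $\sigma_{N_2}(W)\le\omega$, then some column is within $\omega\sqrt{N_2}$ of the span of the others. This has probability at most $N_2^{3/2}\omega$. ∎

**Upper bounds.** Write $G=\sum_j\sigma_jU_jV_j^\top$. Put $\omega=\varepsilon+\delta\rho/d$ and $K=\lceil Cd\omega/\delta\rceil\ge2\rho$. Cover $[0,C\delta]$ by $O(d)$ consecutive intervals of length $2\omega$.

Apply Lemma C.1 to $\sqrt m\,G$, and then a chi-square tail bound conditionally on $G$. With probability at least $1-Cde^{-K}\ge1-Ce^{-\rho}$, each of these intervals $I$ satisfies
$$\sum_{\sigma_j\in I}\big(\langle g_w,U_j\rangle^2+\langle g_x,V_j\rangle^2\big)\lesssim\frac Km\asymp E^2,\qquad E:=\sqrt{\delta\varepsilon}+\sqrt{\rho/m}.$$
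Note that $E$ is the error term in the theorem, and that $\varepsilon\le E$.

Consider a spurious stationary point, and set $\kappa_j=1+(\sigma_j-\lambda)^2/\omega^2$. By (12) and (14), $\sum_j\kappa_j\langle U_j,u'\rangle^2\lesssim1$. Cauchy–Schwarz gives
$$\Big(\sum_j\langle g_w,U_j\rangle\langle U_j,u'\rangle\Big)^2\lesssim\sum_j\frac{\langle g_w,U_j\rangle^2}{\kappa_j}\lesssim E^2\sum_{i\in\mathbb Z}\frac1{1+i^2}\lesssim E^2 .$$
The same bound holds for $g_x$, $V_j$ and $v'$. The $V_j$ form a basis, so (12) yields $\Theta_x\lesssim E$.

The orthogonal complement of the $U_j$ is $\ker G^\top$, which has dimension $d_1-d_2$. With probability at least $1-Ce^{-\rho}$, the projection of $g_w$ onto it has norm $\sqrt{(d_1-d_2)/m}+O(\sqrt{\rho/m})$. So (12) gives $\Theta_w\le\frac\pi2\sqrt{(d_1-d_2)/m}+CE$.

**Lower bound.** We may assume $d_1>d_2$. In the notation of Lemma B.2, the first row of $M\Sigma^{-1}$ depends only on $(p,q,B_0)$, and the other rows are $[g_w\ G]$. So there is an orthogonal matrix $O$, depending only on $(p,q,B_0)$, such that
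$$M\Sigma^{-1}O=\begin{pmatrix}\hat\mu&0\\ \hat g&\hat G\end{pmatrix},\qquad\big|\hat\mu-\tfrac2\pi\big|\lesssim\delta,$$
and $[\hat g\ \hat G]$ has i.i.d. $N(0,1/m)$ entries. Let $g_0$ be the projection of $\hat g$ onto $\ker\hat G^\top$, and set $w=(-\|g_0\|/\hat\mu,\ g_0/\|g_0\|)$. Then $M^\top w=0$, so $(w,0)$ is a spurious stationary point. With probability at least $1-Ce^{-\rho}$,
$$\frac{|\langle w,\bar w\rangle|}{\|w\|}=\frac\pi2\|g_0\|+O(\delta^2)=\frac\pi2\sqrt{\frac{d_1-d_2}m}+O(E).\qquad∎$$

## D Proof of Theorem 4.3

We first confine the spurious stationary points to a few thin cells. We then show that few residuals vanish at any of these points, and that the gradients of those residuals are well conditioned. This leaves room for a direction of negative curvature.

Let $\Lambda=m^{c_0/d}$, where $c_0$ is a small absolute constant. Write $F\preceq F'$ if $F\le\Lambda^{C}F'$ for an absolute constant $C$ that does not depend on $c_0$. Only finitely many such constants occur, and we choose $c_0$ so that each satisfies $\Lambda^{Cd}\le m^{1/100}$. We then choose the constant in $m\ge d^{Cd}$ so that $\Lambda$ exceeds $d^{10}$, $\log m$ and a large absolute constant.

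Apply Appendix B with $n=\Lambda$. Then $\delta\preceq m^{-1/2}$, $L\preceq1$ and $\varepsilon\preceq m^{-3/4}$. Let $\mathcal E$ be the event on which:

- (6), (7) and (10) hold;
- $\|a_i\|,\|b_i\|\le\Lambda$ for all $i$;
- the numbers $0,\sigma_{d_2}(M),\dots,\sigma_1(M)$ are pairwise at least $\vartheta=1/(2\Lambda\sqrt m)$ apart.

Proposition B.1, Lemmas B.2 and C.1, and (P1) give $\mathbb P(\mathcal E^c)\lesssim d^{5/2}/\Lambda$.

A *triple* is a point $(t,u,v)$ with $t>0$, unit vectors $u,v$, and $X=tuv^\top\ne\bar X$. It is *nearly stationary* if $\|Yv\|,\|Y^\top u\|\le2\Lambda^3/m$ for some $Y\in\mathcal Y(X)$.

Fix a large absolute constant $C_1$. A *cell* has a center $(t_0,u_0,v_0)$ with $t_0,|\alpha_0|,|\beta_0|\le\Lambda^{C_1}m^{-1/2}$, and it consists of the triples satisfying
$$|t-t_0|,\ |\alpha-\alpha_0|,\ |\beta-\beta_0|\le\frac{\Lambda^{C_1}}m,\qquad\|u-u_0\|,\ \|v-v_0\|\le\frac{\Lambda^{C_1}}{\sqrt m}.$$
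Within a cell we have $\|X-X_0\|\preceq1/m$, where $X_0=t_0u_0v_0^\top$.

**Claim 3.** *On $\mathcal E$, the nearly stationary triples are covered by $2d_2$ cells.*

*Proof.* We use the following consequence of (14). Suppose that zero and the singular values of $H\in\mathbb R^{d_1\times d_2}$ are pairwise at least $\vartheta/2$ apart. Let $u,v$ be unit vectors and $\lambda\ge0$, with
$$\|Hv-\lambda u\|+\|H^\top u-\lambda v\|\le\kappa\le c\vartheta.$$
Then for some $j$ and some sign,
$$|\lambda-\sigma_j(H)|\le\kappa,\qquad\|(u,v)\mp(U_j,V_j)\|\lesssim\kappa/\vartheta.\tag{16}$$
Indeed, the $V_i$ form a basis, so (14) gives the first bound. It also bounds the total component of $u$ and $v$ along the other singular vectors by $4\kappa/\vartheta$. The component of $u$ orthogonal to the range of $H$ is at most $\kappa/\lambda\le4\kappa/\vartheta$. The signs for $u$ and $v$ agree because $|\sigma_j\langle V_j,v\rangle-\lambda\langle U_j,u\rangle|\le\kappa$.

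By Lemma B.3, a nearly stationary triple satisfies (5), (11) and $t,|\alpha|,|\beta|\preceq m^{-1/2}$. So (16) with $H=M$ sorts these triples into at most $2d_2$ classes, according to the index and the sign. Within a class, the pairs $(u,v)$ are at mutual distance $\preceq m^{-1/4}$.

Take two triples $(t,u,v)$ and $(t_0,u_0,v_0)$ in one class, with associated matrices $Y$ and $Y_0$. Put $h=\max\{\|X-X_0\|,1/m\}\preceq m^{-1/2}$ and $H=Y_0+\psi(t_0)u_0v_0^\top$. The expansion in Lemma 3.3 has error $\preceq1/m$ at both triples, and $\operatorname{dis}(X,X_0)\preceq h$. Therefore (7) gives
$$\|Y+\psi(t)uv^\top-H\|\preceq\sqrt{h/m}.$$

By (11), $H=M+O(\varepsilon)$, so $H$ has the required separation. Thus (16) applies to both triples with this $H$ and with $\kappa\preceq\sqrt{h/m}\preceq m^{-3/4}$. The two pairs are close, so they select the same index and sign. Since $\psi'\ge\frac18$,
$$|t-t_0|\le8|\psi(t)-\psi(t_0)|\preceq\sqrt{h/m},\qquad\|u-u_0\|+\|v-v_0\|\preceq\sqrt h .$$
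As $t_0\preceq m^{-1/2}$, these bounds imply $h\preceq\sqrt{h/m}$. Hence $h\preceq1/m$.

It follows that $\|\psi(t)u-\psi(t_0)u_0\|\preceq1/m$, and so $\|H(v-v_0)\|\preceq1/m$. Since $H=\frac2\pi\bar X+O(\delta)$ and $\|v-v_0\|\preceq m^{-1/2}$, we get $|\beta-\beta_0|\preceq1/m$. In the same way $|\alpha-\alpha_0|\preceq1/m$. So each class lies in one cell. ∎

We next make the cells independent of a few measurements. For $J\subset\{1,\dots,m\}$ with $|J|\le d$, define $\mathcal K_J$ like the set of nearly stationary triples, with two changes: the terms $i\in J$ are omitted from $Y$, and the tolerance is $\Lambda^3/m$. On $\mathcal E$, the omitted terms have total norm at most $\Lambda^3/m$. Hence $\mathcal K_J$ contains every stationary triple and consists of nearly stationary ones.

Now condition on the measurements outside $J$, which determine $\mathcal K_J$. If $\mathcal K_J$ cannot be covered by $2d_2$ cells, then $\mathcal E$ fails. Otherwise we fix such a cover. **To bound the conditional probability of an event inside $\mathcal E$, we may therefore assume that all stationary triples lie in $2d_2$ fixed cells, while the measurements in $J$ remain independent standard Gaussians.**

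Call an index $i$ *active* at $X$ if $r_i(X)=0$.

**Claim 4.** *The probability that $\mathcal E$ holds and some stationary triple has $d-2$ or more active indices is at most $\Lambda^{Cd}m^{-1/2}$.*

*Proof.* Fix $J$ with $|J|=d-2$, condition as above, and fix a cell. In this cell, $u'/\|u'\|$ and $v'/\|v'\|$ range over caps of radius $\preceq m^{-1/2}$ in spheres of dimensions $d_1-2$ and $d_2-2$. Take $1/m$-nets of these caps and an $m^{-3/2}$-net for $t$, and freeze $(\alpha,\beta)$ at $(\alpha_0,\beta_0)$. This produces at most $(\Lambda^C\sqrt m)^{d-3}$ matrices, each of norm at most $\frac12$. Since $t\preceq m^{-1/2}$, every $X$ from the cell is within distance $\preceq m^{-3/2}$ of one of them, say $X_1$.

If all $i\in J$ are active at $X$, then on $\mathcal E$ we have $|r_i(X_1)|\preceq m^{-3/2}$ for all $i\in J$. For fixed $X_1$ these events are independent, and by (2) each has probability $\preceq m^{-3/2}$. Summing over $J$, the cells and the nets gives the bound
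$$\Lambda^{Cd}\,m^{d-2}\,m^{(d-3)/2}\,m^{-3(d-2)/2}=\Lambda^{Cd}m^{-1/2}.\qquad∎$$

For a triple $(t,u,v)$, put $\gamma_i=(\langle b_i,v\rangle a_i',\ \langle a_i,u\rangle b_i')\in\mathbb R^{d-2}$.

**Claim 5.** *On $\mathcal E$, outside an event of probability at most $\Lambda^{Cd}m^{-1/6}$, the following holds. If a stationary triple has active set $J$ with $1\le|J|\le d-3$, then the $|J|$th singular value of the matrix with rows $(\gamma_i)_{i\in J}$ is at least $m^{-1/6}$.*

*Proof.* Fix $J$, condition as above, and fix a cell. Put $\gamma_i^0=(\langle b_i',v_0'\rangle a_i',\ \langle a_i',u_0'\rangle b_i')$. On $\mathcal E$ we have $\|\gamma_i-\gamma_i^0\|\preceq m^{-1/2}$ throughout the cell. A violation in this cell therefore implies both of the following:

- (a) some $\gamma_i^0$ with $i\in J$ is within distance $\preceq m^{-1/6}$ of the span of the others;
- (b) $|r_i(X_0)|\preceq1/m$ for all $i\in J$.

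To bound the probability of (a), fix $i$ and condition on the other measurements in $J$. The span has dimension at most $d-4$. So some unit vector $(\xi,\zeta)\in\mathbb R^{d-2}$ is orthogonal both to the span and to $(u_0',-v_0')$. We have
$$\langle\gamma_i^0,(\xi,\zeta)\rangle=a_i'^\top Hb_i',\qquad H=\xi v_0'^\top+u_0'\zeta^\top .$$
Because $\langle\xi,u_0'\rangle=\langle\zeta,v_0'\rangle$,
$$\|H\|_F^2=\|\xi\|^2\|v_0'\|^2+\|\zeta\|^2\|u_0'\|^2+2\langle\xi,u_0'\rangle^2\ge\tfrac12 .$$
As $H$ has rank at most two, $\|H\|\ge\frac12$. By (2), event (a) has probability $\preceq m^{-1/6}$.

Event (a) depends only on $(a_i',b_i')_{i\in J}$. Given these vectors, $r_i(X_0)$ is a polynomial in $(p_i,q_i)$ of the form in (2), with $\lambda=1-t_0\alpha_0\beta_0\ge\frac12$. So (b) has conditional probability at most $(\Lambda^C/m)^{|J|}$. There are at most $m^k$ sets $J$ of size $k$, and the claim follows by summation. ∎

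From now on we work on $\mathcal E$, outside the exceptional events of Claims 4 and 5. The total failure probability is at most
$$Cd^{5/2}/\Lambda+\Lambda^{Cd}m^{-1/6}\le\Lambda^{-1/2}=m^{-c_0/(2d)} .$$
Let $(w,x)$ be a spurious stationary point with active set $J$, and let $Y=\frac1m\sum_is_ia_ib_i^\top\in\mathcal Y(wx^\top)$ satisfy $Yx=0$ and $Y^\top w=0$. If $wx^\top=0$, then $J=\emptyset$ and $Y=M$. In all cases $|J|\le d-3$, and (10) and (11) give
$$\|Y-\tfrac2\pi\bar X\|\preceq m^{-1/2}.\tag{17}$$

**Claim 6.** *Outside a null set of measurements, every such point has $|s_i|<1$ for all $i\in J$.*

*Proof.* Suppose that $|s_j|=1$ for some $j\in J$. Then $wx^\top\ne0$, and we rescale so that $\|w\|=1$. Since $m>2d$, some $l\notin J$ has $\langle a_l,w\rangle\langle b_l,x\rangle\ne0$. Some coordinate $x_k$ is nonzero. Also $(\bar X-wx^\top)b_i\ne0$ for $i\in J$, because $q_i\ne0$ and $w$ is not parallel to $e_1$.

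Fix $J,j,l,k$ and the signs $s_i$ for $i\notin J\setminus\{j\}$; there are finitely many choices. The tuples $(A,B,w,x,(s_i)_{i\in J\setminus\{j\}})$ with real $s_i$, with $\|w\|=1$, and satisfying the three open conditions above form a manifold of dimension $md+d+|J|-2$. On it, impose the following $|J|+d-1$ equations: $r_i=0$ for $i\in J$, $Yx=0$, and all coordinates of $Y^\top w=0$ except the $k$th.

These equations have independent differentials. Varying $(a_l,b_l)$ leaves the $r_i$ with $i\in J$ fixed. It moves $(Yx,Y^\top w)$ in every direction of $w^\perp\times x^\perp$, and also in the direction $(\langle b_l,x\rangle a_l,\langle a_l,w\rangle b_l)$. These directions span the hyperplane $(w,-x)^\perp$, which projects onto the $d-1$ retained coordinates because $x_k\ne0$. For $i\in J$, varying $a_i$ moves $r_i$ and no other residual.

So the solutions form a manifold of dimension $md-1$. Its projection to the measurements $(A,B)\in\mathbb R^{md}$ is a null set. ∎

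*Proof of Theorem 4.3.* By Claim 5, the gradients of the active residuals with respect to $(w,x)$ are linearly independent. Hence $\mathcal M=\{(\tilde w,\tilde x):r_i(\tilde w\tilde x^\top)=0\text{ for }i\in J\}$ is a smooth manifold near $(w,x)$. The inactive residuals keep their signs nearby. Since $Yx=0$ and $Y^\top w=0$, nearby points of $\mathcal M$ satisfy
$$f_S(\tilde w,\tilde x)=\frac1m\sum_is_ir_i(\tilde w\tilde x^\top)=f_S(w,x)-(\tilde w-w)^\top Y(\tilde x-x).\tag{18}$$
In particular, $f_S|_{\mathcal M}$ is smooth.

At a nearby point outside $\mathcal M$, a subgradient has multipliers $\tilde s_i=s_i$ for $i\notin J$, and $|\tilde s_j|=1$ for some $j\in J$. As that point tends to $(w,x)$, the subgradient equals
$$\frac1m\sum_{i\in J}(\tilde s_i-s_i)\nabla r_i(w,x)+o(1).$$
By Claim 6 and linear independence, this is bounded away from zero.

It remains to find negative curvature. If $J=\emptyset$, the direction $(e_1,e_1)$ works by (17) and (18). Otherwise, consider $\xi=(1,\xi')$ and $\zeta=(1,\zeta')$. The direction $(\|w\|\xi,\|x\|\zeta)$ is tangent to $\mathcal M$ exactly when
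$$\langle\gamma_i,(\xi',\zeta')\rangle=-\langle b_i,v\rangle p_i-\langle a_i,u\rangle q_i\qquad\text{for all }i\in J.$$
By Claim 5, this system has a solution with $\|(\xi',\zeta')\|\preceq m^{1/6}$. Then (17) gives
$$\xi^\top Y\zeta\ge\frac2\pi-\Lambda^Cm^{-1/2}m^{1/3}>0 .$$
By (18), the Hessian of $f_S|_{\mathcal M}$ is negative in this direction. Hence $(w,x)$ is an active strict saddle. ∎
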